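# A capacity law for deep ReLU networks without the all-vert assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU layer can give each of $m$ events its own output node exactly when the events are represented by the vertices of a polytope. Tian's expressibility theorem for locally connected networks assumes this *all-vert* property, but typical data with many events and few channels does not have it. In this paper, we determine what it costs to create it. Consider $m$ random events in fixed dimension $d\ge2$ and a ReLU network of non-decreasing widths, with $E$ hidden weights and product bound $R$ on its number of linear regions. At fixed depth, the largest $m$ that can be made all-vert has order $(R^{d+1}E\log E)^{1/(d+2)}$. Beyond this threshold, the optimal loss has order $\min\{m,m^{d+2}/R^{d+1}\}$. This gives the minimal width at every depth, up to a constant independent of the depth. For worst-case events, the capacity is only of order $E$.

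## 1 Introduction

Deep networks pass many distinct patterns through a small number of channels. The framework of Tian (2018) describes this with an activation matrix that has one row per event and one column per node. His Theorem 6 shows that a ReLU network can reach zero loss under two assumptions: there is one node per event, and the data matrices are *all-vert*, i.e., no row is a convex combination of the others.

However, both assumptions fail when events far outnumber channels. Among $m$ points drawn from a density in fixed dimension, only $o(m)$ are vertices. Hidden layers must then move the events into convex position, and it is natural to ask how large these layers have to be.

Two standard measures of capacity suggest different answers. The first is memorization. Fitting the labels $(i,i^2)$ puts the events on a parabola. This takes $O(m)$ weights (Yun et al., 2019). For well-separated data, width times depth can be about $\sqrt m$ (Vardi et al., 2022; Yang & Yang, 2026). The second is the number of linear regions (Montúfar et al., 2014; Raghu et al., 2017). Asking for one region per event suggests width $m^{1/(dL)}$ at depth $L$.

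In this paper, we show that the answer is a weighted geometric mean of the two measures, and differs polynomially from both at every fixed depth. We obtain **(1)** the threshold for zero loss, including its logarithmic factor, **(2)** the order of the optimal loss beyond the threshold, and **(3)** the minimal width

$$n^*\asymp\left(\frac{m^{d+2}}{\log m}\right)^{\frac1{Ld(d+1)+\min(L,2)}},$$

uniformly over all depths $L$. We are not aware of earlier work on this question.

The closest work is that of Har-Peled & Jones (2017). They show that separating $m$ random points takes $m^{2/(d+1)}$ hyperplanes up to logarithms. They also show that $O(m^{(t+1)/(2t+1)})$ lines suffice in expectation to leave at most $t$ planar points per cell, which for $t=3$ is our exponent at $d=2$, $L=1$. We borrow their plan of laying a grid and repairing its crowded cells, which resembles two-level perfect hashing (Fredman et al., 1984). In comparison, we **(1)** treat networks of any depth, **(2)** require convex position, which by itself puts no limit on the number of points in a region, and **(3)** show that each *weight*, and not just each node, can repair logarithmically many cells. A related convex hull obstruction, for the class vectors of a softmax, is studied by Demeter et al. (2020) and Grivas et al. (2022).

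The rest of the paper proceeds as follows. Sec. 2 relates the loss to vertices. Sec. 3 states the capacity law, and Sec. 4 describes the construction behind it. Sec. 5 gives applications. All proofs are in the Appendix.

## 2 Basic formulation

### 2.1 General setting

In the matrix form of Tian (2018), a region $\alpha$ with $m$ events receives $\sum_\beta P_{\alpha\beta}F_\beta W_{\beta\alpha}$ from its children $\beta$. Here $P_{\alpha\beta}$ holds the conditional probabilities of the child's events, and $F_\beta$ holds the child's activations. This sum equals $XW$, where

$$X=[P_{\alpha\beta}F_\beta]_{\beta\in\mathrm{ch}(\alpha)}\in\mathbb R^{m\times d}$$

and $d$ is the fan-in. We take $X$ as given. On top of it we put $L\ge1$ hidden layers of widths $n_1,\dots,n_L$, followed by $m$ output nodes:

$$F_0=X,\qquad F_l=\sigma(F_{l-1}W_l+\mathbf 1\mathbf b_l^T),\qquad F_\omega=\sigma(F_LW_\omega+\mathbf 1\mathbf b_\omega^T).$$

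As in the proof of Tian's theorem, $\sigma$ is the entrywise ReLU and $Loss(W)=\|F_\omega-I\|_F^2$. Write $Loss^*=\inf_W Loss(W)$. By *the network* we mean the map $\mathbb R^d\to\mathbb R^{n_L}$ computed by the hidden layers.

### 2.2 Buried events

**Definition 1.** A row is *buried* if it is a convex combination of the other rows. Otherwise it is a *vertex*. Let $\delta(X)$ be the least number of buried rows of $F_L$ over all weights.

**Theorem 1 (Loss counts buried events).** $\delta(X)/2\le Loss^*\le\delta(X)$. Zero loss is attained if and only if $\delta(X)=0$.

So the all-vert property is necessary at the last hidden layer. This leads to our question:

<p align="center"><i>How many typical events can a given architecture turn into vertices?</i></p>

## 3 Capacity for typical events

### 3.1 Data distribution

Fix $d\ge2$. The rows of $X$ are independent samples from a distribution $\mu$. We assume that $\mu$ has bounded support and a bounded density, and that the density is bounded away from zero on some cube. The uniform distribution on a simplex is one example.

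| Symbol | Definition | Description |
|---|---|---|
| $R$ | $\prod_{l=1}^L n_l^d$ | Bound on the number of linear regions |
| $E$ | $\sum_{l=1}^L n_{l-1}n_l$, with $n_0=d$ | Number of hidden weights |
| $M$ | $(R^{d+1}E\log E)^{1/(d+2)}$ | Capacity |
| $\Lambda$ | $\min\{m,\ m^{d+2}/R^{d+1}\}$ | Loss beyond capacity |

*Table 1: Notation.*

"With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. The depth and widths may vary with $m$ in any way that respects the hypotheses.

### 3.2 The capacity law

**Theorem 2 (Capacity law).** There are constants $n_{\min}=n_{\min}(d)$ and $A=A(d,\mu)$ such that the following holds for every depth $L$ and all widths $n_l\ge n_{\min}$.

1. If $m\ge A^LM$, then w.h.p. $\Lambda/A\le Loss^*\le A^L\Lambda$.
2. If $m\le A^{-L}M$ and $n_1\le\dots\le n_L$, then w.h.p. zero loss is attained.
3. For widths in any order, zero loss is attained w.h.p. if $m\le A^{-L}(R^{d+1}E)^{1/(d+2)}$.

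The factor $A^L$ amounts to changing each width by a constant factor.

Intuitively, any $d+1$ generic points in a linear region are harmless, while $d+2$ points bury one of their number with constant probability. About $m^{d+2}/R^{d+1}$ regions are this crowded. The weights supply about $E\log E$ useful bits, and each crowded region costs a constant number of bits to repair. The two quantities balance at $m=M$.

## 4 Construction by folding and cutting

### 4.1 From cuts to vertices

**Definition 2.** A network *cuts* a set of inputs if the pre-activation of some node is positive at one of them and negative at another.

Being a vertex is a global condition. The next theorem reduces it to a local one, using the sawtooth folding of Telgarsky (2016) and the squaring network of Yarotsky (2017). General position means that any $d+1$ or fewer of the points are affinely independent.

**Theorem 3 (Lifting).** Let $k_1,\dots,k_L\ge2$ and $J\ge d+1$ be integers, and let $N=\prod_l k_l$. Divide $Q=[0,1]^d$ into $N^d$ equal cubical cells. Suppose the rows of $X$ are in general position and lie in the interiors of cells. Any depth-$L$ network can be extended, by $dk_l+J+d+1$ nodes in each layer $l$, so that a point becomes a vertex whenever:

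- its cell contains at most $J$ points, and
- every $d+2$ points of its cell are cut by the original network.

### 4.2 Cutting many cells at once

Cutting $O(1)$ crowded cells per weight is a matter of interpolation. The factor $\log E$ needs more. After folding, the last two layers act as many separate line arrangements, to which we apply the following result.

A *random pair* is obtained by choosing one of the $b^2$ unit cells of $[0,b]^2$ uniformly, and then two independent uniform points in it. A line cuts the pair if it strictly separates the two points.

**Theorem 4 (Cutting random pairs).** There is an absolute integer $C_1$ such that, for every integer $b\ge3$, with probability at least $1-e^{-2b/\log b}$, all of $\lfloor b\log b\rfloor$ independent random pairs can be cut by $C_1b$ non-vertical lines.

Removing lines greedily would destroy the independence of the remaining pairs. We instead *plant* a line that cuts many pairs, and show that this barely changes the expected optimum. The argument draws on planted models (Achlioptas & Coja-Oghlan, 2008) and on the combination of second moments with concentration (Frieze, 1990).

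## 5 Example applications of the capacity law

### 5.1 Depth versus width

Let $n^*$ be the least $n$ such that $L$ hidden layers of width $n$ attain zero loss.

**Theorem 5 (Minimal width).** Let $\gamma=Ld(d+1)+\min(L,2)$. W.h.p.

$$n^*\asymp\left(m^{d+2}/\log m\right)^{1/\gamma},$$

with constants that depend only on $d$ and $\mu$.

### 5.2 Typical versus worst-case events

The large gain from depth depends on the data distribution. General position alone does not give it.

**Theorem 6 (Worst-case capacity).** Let all $n_l\ge n_{\min}$.

1. Zero loss is attained for every $X$ with at most $cE$ rows, all distinct, where $c=c(d)>0$.
2. For $m=(d+2)(2E+1)$, there is a nonempty open set of matrices $X$ with $Loss^*\ge1/2$.

This theorem adapts known techniques, and we include it for comparison. Part 1 is an interpolation argument in the manner of Yun et al. (2019). Part 2 is a dimension count in the manner of Sontag (1997); see also Siegel (2023).

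| Depth | One region per event | Typical events (Thm. 5) | Worst case (Thm. 6) |
|---|---|---|---|
| 1 | $m^{1/2}$ | $m^{4/7}(\log m)^{-1/7}$ | $m$ |
| 2 | $m^{1/4}$ | $m^{2/7}(\log m)^{-1/14}$ | $m^{1/2}$ |
| 3 | $m^{1/6}$ | $m^{1/5}(\log m)^{-1/20}$ | $m^{1/2}$ |

*Table 2: Order of the width for $d=2$.*

### 5.3 Behavior of the optimal loss

**A power law that ends abruptly.** Fix $L$ and increase the common width $n$. By Thm. 2, the loss per event has constant order until $n\asymp m^{1/(dL)}$. It then decays like $(m/n^{dL})^{d+1}$. Once the total loss has fallen to order $E\log E$, one more constant factor in width makes it exactly zero.

**Batch Norm.** On a fixed $X$, Batch Norm in a hidden layer is an affine map of each node and can be absorbed into the weights. Our lower bounds hold for all weights simultaneously, so Batch Norm does not avoid them.

## 6 Conclusion and future work

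We have determined the cost of the all-vert property. For typical events it is set jointly by linear regions and by weights, with exponents $(d+1)/(d+2)$ and $1/(d+2)$.

Several questions remain. For widths that are not non-decreasing, our bounds leave a factor $(\log E)^{1/(d+2)}$ open. Our constants depend on $d$, and we have not treated growing fan-in or dependent rows. The results concern the target $F_\omega=I$; an arg-max readout is a weaker requirement and does not need convex position. Finally, we prove that good weights exist, and leave open whether gradient descent finds them.

## 7 Appendix

Below, $c$ and $C$ are positive constants that depend only on $d$ and $\mu$ and may change between lines. We use two facts freely. An invertible affine change of the input can be absorbed into the first layer. Deleting rows never buries a vertex.

### 7.1 Loss and buried events

**Theorem 1.** $\delta(X)/2\le Loss^*\le\delta(X)$, and zero loss is attained if and only if $\delta(X)=0$.

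*Proof.* Column $i$ of $F_\omega$ lists the values $h_1,\dots,h_m$ of a nonnegative convex function on the rows of $F_L$. If row $i$ is buried, then $h_j\ge h_i$ for some $j\ne i$. The column therefore costs at least $(1-h_i)^2+h_i^2\ge1/2$. The zero column costs exactly $1$.

If row $i$ is a vertex, some affine function equals $1$ on it and is nonpositive on all other rows. This gives a column of cost $0$. The columns have separate weights, so the claims follow. ∎

### 7.2 Lower bound in the capacity law

Normalize so that the density of $\mu$ is at least $\rho>0$ on $Q=[0,1]^d$. Since the weights may depend on the sample, we first reduce all networks to a finite family chosen in advance. The counting step follows Bartlett et al. (2019).

**Lemma 1.** Let all $n_l\ge2$. There is a family $\mathcal F$, depending only on the architecture, with $\log|\mathcal F|\le CL^2E\log E$ and the following properties.

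- Each member is a collection of at most $R$ disjoint convex polytopes in $Q$, of total volume at least $1/2$.
- For every network there is a member on each of whose polytopes the network is affine.

*Proof.* A *region* is a set of inputs in $Q$ that share the same pattern of positive pre-activations. By induction on layers, regions are convex and the network is affine on each. Layer $l$ splits each earlier region into at most $\sum_{j\le d}\binom{n_l}{j}\le n_l^d$ parts. So there are at most $R$ regions.

Let $\Gamma\subset Q$ be the grid of mesh $\eta=1/(4d^2R)$. Replace each region $U$ by $U'=\mathrm{Conv}(U\cap\Gamma)\subset U$. If all $2d$ points $x\pm d\eta e_j$ lie in $U$, then $x+[-\eta,\eta]^d\subset U$, and hence $x\in U'$.

For a fixed $j$ and sign, the set of $x\in U$ with $x\pm d\eta e_j\notin U$ meets each line parallel to $e_j$ in length at most $d\eta$. Its volume is thus at most $d\eta$. Therefore $\mathrm{vol}(U\setminus U')\le2d^2\eta=1/(2R)$, and the sets $U'$ have total volume at least $1/2$.

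The collection $\{U'\}$ is determined by the patterns at the points of $\Gamma$. We count these with the following form of Warren's theorem (Anthony & Bartlett, 1999, Thm. 8.3): $s$ polynomials of degree at most $D$ in $v\le s$ variables realize at most $2(2esD/v)^v$ binary sign patterns.

Fix the patterns on $\Gamma$ of all layers below $l$. The pre-activations of layer $l$ on $\Gamma$ are then polynomials of degree at most $L$ in at most $2E$ parameters. Padding their number to $2E|\Gamma|$ and multiplying over layers gives

$$|\mathcal F|\le\left[2(4eE|\Gamma|L)^{2E}\right]^L.$$

Finally, $R\le E^{dL}$ gives $\log|\Gamma|\le CL\log E$. ∎

**Theorem 2(1), lower bound.** If $m\ge A^LM$ with $A$ large, then w.h.p. $Loss^*\ge c\Lambda$.

*Proof.* A Poisson process of intensity $(m/2)\mu$ has at most $m$ points w.h.p. By thinning it, we may couple the sample so that w.h.p. it contains a Poisson process $\Pi$ of constant intensity $\rho m/2$ on $Q$.

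In any convex body, $d+2$ independent uniform points include a buried one with probability at least $c$. Indeed, by John's theorem we may assume that the body lies between concentric balls of radii $1$ and $d$. With probability at least $d^{-d(d+2)}$ all the points fall in the inner ball, where the event has a fixed positive probability.

Fix a member of $\mathcal F$ and let $H=\max(R,m)$. Slice its polytopes by parallel hyperplanes into convex pieces of volume $1/(4H)$, discarding one smaller remainder per polytope. The discarded volume is at most $1/4$, so at least $H$ pieces remain.

Each piece receives a Poisson number of points with mean $\rho m/(8H)\le1$. So the pieces independently contain exactly $d+2$ points, one in the convex hull of the others, with probability at least $c(m/H)^{d+2}$. Note that $H(m/H)^{d+2}=\Lambda$. By the Chernoff bound, at least $c\Lambda$ pieces do so, except with probability $e^{-c\Lambda}$.

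Since all $n_l\ge2$, we have $E\le2d\prod_l n_l$. Hence $E\log E\le E^2\le4d^2R$, and $M\ge E\log E/(4d^2)$. Applying $m\ge A^LM$ to both terms of $\Lambda$ gives

$$\Lambda\ge A^LE\log E/(4d^2).\tag{1}$$

Also $\Lambda\to\infty$, because by (1) a bound on $\Lambda$ bounds the architecture and then $m$. For large $A$, (1) and Lemma 1 give $|\mathcal F|e^{-c\Lambda}\to0$.

Thus w.h.p. every network is affine on at least $c\Lambda$ pieces that each contain a point in the convex hull of the others. Affine maps preserve convex combinations, so $\delta(X)\ge c\Lambda$. Now apply Thm. 1. ∎

### 7.3 Lifting

**Carrying a value.** Let $\Psi(x)$ list the input and the activations of all hidden layers. On a bounded set of inputs, one extra node per layer makes any given affine function of $\Psi$ an affine function of the last layer. The extra node in layer $l$ stores the terms from the input and from layers below $l$, plus a constant large enough to keep it positive.

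**Folding.** For $t\in[0,1]$, let $T_k(t)=\mathrm{dist}(kt,2\mathbb Z)$. Then $T_{k'}\circ T_k=T_{kk'}$. Let $S_k$ be the piecewise linear interpolant of $t^2$ at the multiples of $1/k$, so that

$$S_k(t)=t^2+k^{-2}T_k(t)\,(1-T_k(t)).$$

Substitution gives

$$S_{kk'}(t)=S_k(t)+k^{-2}\left(S_{k'}(u)-u\right),\qquad u=T_k(t).\tag{2}$$

Put $N_l=k_1\cdots k_l$ and $N_0=1$. The *folding nodes* for $x_j$ in layer $l$ are

$$\sigma(u-i/k_l),\qquad 0\le i<k_l,\qquad u=T_{N_{l-1}}(x_j).$$

Their affine combinations give every continuous function of $u$ that is affine between consecutive multiples of $1/k_l$. One such function is $T_{k_l}(u)=T_{N_l}(x_j)$, so the next layer can compute its own folding nodes. Another is $S_{k_l}(u)-u$. By (2) and $S_1(t)=t$, the function $S_N(x_j)$ is affine in $x_j$ and the folding nodes.

**Theorem 3.** After adding $dk_l+J+d+1$ nodes to each layer $l$, a point is a vertex whenever its cell has at most $J$ points and every $d+2$ of them are cut.

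*Proof.* Add the folding nodes for all $d$ coordinates, and let $\Psi$ refer to the resulting network. The function $\varphi(x)=\sum_jS_N(x_j)$ is affine in $\Psi$. It is convex in $x$, and the affine function that agrees with it on a cell is strictly smaller on the rest of $Q$ outside that closed cell.

Choose a linear map $B$ into $\mathbb R^J$ with the following property: for each cell with at most $J$ points, $B$ is injective on the span of their $\Psi$-values. A generic $B$ works. Carry $x$, $\varphi$ and $B\Psi$ to the last layer, using $d+1+J$ nodes per layer.

Suppose that $p$ satisfies the hypotheses but its row is buried, with weights $\lambda_i>0$ on other points $q_i$. Then

$$p=\sum_i\lambda_iq_i,\qquad \varphi(p)=\sum_i\lambda_i\varphi(q_i).$$

These force all $q_i$ into the cell of $p$. General position forces at least $d+1$ of them. Injectivity of $B$ then gives $\Psi(p)=\sum_i\lambda_i\Psi(q_i)$.

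Let $h$ be any pre-activation of the original network. Both $h$ and $|h|=2\sigma(h)-h$ are affine in $\Psi$. Hence

$$\Big|\sum_i\lambda_ih(q_i)\Big|=|h(p)|=\sum_i\lambda_i|h(q_i)|.$$

So $h$ does not take both strict signs on $\{p\}\cup\{q_i\}$. This set has at least $d+2$ points of one cell and is not cut, a contradiction. ∎

### 7.4 Cutting random pairs

**Theorem 4.** With probability at least $1-e^{-2b/\log b}$, all of $\lfloor b\log b\rfloor$ random pairs can be cut by $C_1b$ non-vertical lines.

*Proof.* All constants in this proof are absolute. Let $\nu$ be the law of a random pair. For $k$ independent pairs, let $\Phi$ be the least number of non-vertical lines that cut them all, and put $f(k)=\mathbb E\Phi$. Replacing one pair changes $\Phi$ by at most $1$. The Efron–Stein inequality gives $\mathrm{Var}\,\Phi\le k$.

**Step 1: a random line through a pair.** A *wrapped line* $\ell=(\xi,\zeta)\in[1,2]\times[0,b)$ is the family of lines $y=\xi x+\zeta-jb$, $j\in\mathbb Z$. At most three of them meet the open square. We say that $\ell$ cuts a pair if one of them does. Let $d\ell$ be the uniform probability measure on wrapped lines.

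A pair $s=(p,q)$ with $v=q-p$ is cut with $d\ell$-probability $D(s)/b$, where

$$D(s)=\int_1^2|v_2-\xi v_1|\,d\xi.$$

This is a norm of $v$, and $c|v|\le D(s)\le3$. Define

$$r(\ell,s)=\frac{b\,\mathbb I[\ell\text{ cuts }s]}{D(s)},\qquad \pi(\ell)=\int r(\ell,s)\,d\nu(s).$$

Then $\int r(\ell,s)\,d\ell=1$, so $\pi$ is a probability density.

We claim that $\pi\ge1/15$. Over the middle half of any column of cells, $\xi x+\zeta$ sweeps an interval of length at least $1/2$. So $\ell$ passes through a point of some cell in that column, at distance at least $1/4$ from the cell's boundary. The line halves the square of side $1/2$ centered at that point. Both parts of the cell thus have area at least $1/8$, and a pair in this cell is cut with probability at least $7/32>1/5$. Summing over the $b$ columns gives $\pi\ge(b/3)\cdot b\cdot b^{-2}/5=1/15$.

Next, fix a cell. For given $v$, the positions $p$ in the cell for which $\ell$ cuts the pair have area at most $C|v|$. Therefore

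$$\int_{\text{pairs in the cell}}r(\ell,s)^2\,d\nu(s)\le C\int_{[-1,1]^2}\frac{|v|}{|v|^2}\,dv\le C.\tag{3}$$

**Step 2: overlap of two lines.** Let $\ell,\ell'$ be independent with density $\pi$, and set

$$\Omega=\frac{1}{\pi(\ell)\pi(\ell')}\int r(\ell,s)\,r(\ell',s)\,d\nu(s).$$

We claim that

$$\mathbb E\Omega=1,\qquad \Omega\le Cb,\qquad \mathbb E\Omega^2\le C\log b.\tag{4}$$

The first claim follows from $\int r\,d\ell=1$. Let $I$ be the number of cells whose interiors meet both $\ell$ and $\ell'$. By (3) and Cauchy–Schwarz, the integral in $\Omega$ is at most $CI$. Since $\pi\ge1/15$, we get $\Omega\le CI$ and $\mathbb E\Omega^2\le C\iint I^2\,d\ell\,d\ell'$.

A wrapped line meets the interiors of at most three cells per column, so $I\le3b$. This proves the second claim. A shared cell in the column $[i,i+1]$ requires the event

$$G_i:\quad \mathrm{dist}\big((\xi-\xi')i+\zeta-\zeta',\ b\mathbb Z\big)\le3.$$

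Under $d\ell\,d\ell'$ and given the slopes, $G_i$ has probability at most $6/b$. For $i\ne j$, the event $G_i\cap G_j$ also requires $(\xi-\xi')(i-j)$ to be within $6$ of $b\mathbb Z$. This variable lies in $(-b,b)$ and has density at most $1/|i-j|$. Hence

$$\mathbb P(G_i\cap G_j)\le\frac6b\cdot\frac{24}{|i-j|}.$$

Summing gives $\iint I^2\le9\sum_{i,j}\mathbb P(G_i\cap G_j)\le C\log b$, which proves (4).

**Step 3: planting.** Let $2\le t\le k\le b\log b$. Draw $\ell$ with density $\pi$, and a uniform $t$-subset $U$ of $\{1,\dots,k\}$. Draw the pairs indexed by $U$ independently with $\nu$-density $r(\ell,\cdot)/\pi(\ell)$, and the other pairs independently from $\nu$. Let $Z$ be the density of the resulting $k$ pairs with respect to $\nu^k$.

Three lines cut all the planted pairs, so under $\nu^k$,

$$\mathbb E[Z\Phi]\le3+f(k-t).\tag{5}$$

Using an independent copy $(\ell',U')$, we have $\mathbb EZ^2=\mathbb E\,\Omega^{|U\cap U'|}$. Intersections of size $0$ or $1$ contribute nothing to the variance, because $\mathbb E\Omega=1$. Also $\mathbb P(|U\cap U'|=j)\le\binom tj(t/k)^j$. By (4),

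$$\mathrm{Var}\,Z\le\sum_{j\ge2}\binom tj\Big(\frac tk\Big)^j(Cb)^{j-2}\,C\log b\le\frac{C\log b}{b^2}\exp\Big(\frac{Ct^2b}{k}\Big).$$

Fix a small absolute $\epsilon\in(0,1)$. For $t\le\epsilon\sqrt{k(\log b)/b}$, the exponential is at most $\sqrt b$. Then

$$|\mathbb E[Z\Phi]-f(k)|=|\mathrm{Cov}(Z,\Phi)|\le\sqrt{k\,\mathrm{Var}\,Z}\le Cb^{-1/4}\log b\le C.$$

Together with (5), this gives $f(k)\le f(k-t)+C$. The same inequality is trivial for $t=1$.

**Step 4: recursion.** Take $t=\max\{1,\lfloor\epsilon\sqrt{k(\log b)/b}\rfloor\}\le k$. Then

$$\sqrt k-\sqrt{k-t}\ge\frac{t}{2\sqrt k}\ge\frac\epsilon4\sqrt{\frac{\log b}{b}}.$$

Starting from $k=\lfloor b\log b\rfloor$, we reach $0$ within $4b/\epsilon$ steps. So $f(k)\le Cb$. McDiarmid's inequality gives $\mathbb P(\Phi>f(k)+b)\le e^{-2b^2/k}\le e^{-2b/\log b}$. ∎

### 7.5 Upper bounds in the capacity law

We first cut arbitrary pairs at constant cost per pair.

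**Lemma 2.** Consider at most $ab'$ pairs in $Q$, where the two points of each pair differ in both $x_1$ and $x_2$. Fix a layer $l$, with $a=1$ if $l=1$. All the pairs can be cut using $b'$ nodes in layer $l$, $2a$ nodes in layer $l-1$ (if $l\ge2$), and two more nodes in each layer below $l$.

*Proof.* Use the two extra nodes to copy $x_1$ and $x_2$ upward. Choose a point $z$ inside the segment of each pair, with all first coordinates distinct. Sort these points by first coordinate, and split them into at most $a$ consecutive blocks of size at most $b'$.

Place two knots $\theta$ strictly inside each gap between blocks, and put the nodes $\sigma(x_1-\theta)$ in layer $l-1$. An affine combination of these nodes can equal an arbitrary constant near each block. Let $g_j(x_1)$ equal, near each block, the second coordinate of that block's $j$-th point, when there is one. Give node $j$ of layer $l$ the pre-activation $x_2-g_j(x_1)$. Along each segment, one of these changes sign at $z$.

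Now fix a segment, and take a lowest node whose pre-activation has both strict signs on it. By induction, all activations in lower layers are affine on the segment. So this pre-activation is affine there too, and it has opposite strict signs at the endpoints. ∎

**Theorem 2, upper bounds.** W.h.p. $\delta(X)\le A^L\Lambda$ in part 1, and $\delta(X)=0$ in parts 2 and 3.

*Proof.* Normalize so that $\mu$ is supported in $Q$, with density at most $\kappa$; note that $\kappa\ge1$. A Poisson process $\Pi$ of intensity $\tau=2\kappa m$ on $Q$ can be thinned to intensity $2m\mu$, which has at least $m$ points w.h.p. So we may couple the sample to lie in $\Pi$ w.h.p., and it suffices to treat $\Pi$. Almost surely its points are in general position, avoid cell boundaries, and have distinct coordinates.

Set

$$J=2d(d+2),\qquad C_0=2d+J+J^2+2C_1+7,\qquad n_{\min}=2C_0,\qquad k_l=\lfloor n_l/C_0\rfloor.$$

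Use the $N^d$ cells of Thm. 3. Each holds a Poisson number of points with mean $\lambda=\tau/N^d$. The expected number of cells with at least $j$ points is at most $N^d\lambda^j$. Put $K=N^d\lambda^{d+2}$. Since $N^d\le R\le(2C_0)^{dL}N^d$,

$$m^{d+2}/R^{d+1}\le K\le C^Lm^{d+2}/R^{d+1}.\tag{6}$$

**Part 1.** By Thm. 3, all points in cells with at most $d+1$ points can be made vertices. If $\lambda\le1$, the number of remaining points is a sum of independent terms, with total mean and variance $O(K)$. As $K\ge\Lambda\to\infty$, this number is $O(K)$ w.h.p. If $\lambda>1$, then $\delta(X)\le m\le K$. Combining with (6) and $\delta(X)\le m$ gives $\delta(X)\le A^L\Lambda$.

**Setup for parts 2 and 3.** Put $k_0=1$. Choose $l$ to maximize $k_{l-1}k_l$, taking $l=L$ in part 2. Write $a=k_{l-1}$ and $b=k_l$. Then $ab\le N$ and $E\le CLab$. In part 2 we also have $a\le b$, so $\log E\le CL\log b$. For large $A$, (6) and the hypotheses give

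$$K\le2^{-L}ab\log b\quad\text{(part 2)},\qquad K\le2^{-L}ab\quad\text{(part 3)}.\tag{7}$$

By passing to subsequences, we may assume that either $ab$ is bounded or $ab\to\infty$. If $ab$ is bounded, so are the widths, and $m\to\infty$ forces $L\to\infty$. Then $K\to0$. W.h.p. no cell has more than $d+1$ points, and Thm. 3 finishes the proof.

Assume now that $ab\to\infty$. By (7) and $d\ge2$,

$$\lambda^{d+2}=K/N^d\le(\log N)/N\le N^{-1/2}.$$

Hence $\lambda\log N\to0$ and $N^d\lambda^{J+1}\le\lambda\to0$. W.h.p. every cell has at most $J$ points.

**Part 3.** The number of cells with at least $d+2$ points is binomial with mean at most $ab/2$. So it is at most $ab$ w.h.p. Cut all pairs within these cells by Lemma 2, with $b'=J^2b$, and apply Thm. 3.

**Part 2.** The expected number of cells with at least $d+3$ points is at most $K\lambda=o(ab)$. We handle these cells by Lemma 2, as in part 3. It remains to cut one pair in each cell with exactly $d+2$ points.

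Choose that pair at random, so that it consists of two independent uniform points of the cell. Cells have exactly $d+2$ points independently, with probability at most $\lambda^{d+2}/24\le1-\exp(-\lambda^{d+2})$. By adding dummy pairs, we may therefore assume that the cells hold independent Poisson numbers of pairs with mean $\lambda^{d+2}$.

Define

$$u=T_{N/(ab)}(x_1),\qquad y_1=b\,T_a(u)=b\,T_{N/b}(x_1),\qquad y_2=b\,T_{N/b}(x_2).$$

For $0\le i<a$, let *strip* $i$ be the set where $u\in[i/a,(i+1)/a]$. Each cell lies in one strip, and $(y_1,y_2)$ maps its first two coordinates affinely onto a unit cell of $[0,b]^2$. Every combination of a strip and a unit cell arises from equally many cells.

So in the coordinates $y$, each strip holds a Poisson number of independent random pairs, with mean $K/a\le(b\log b)/2$. Since $a\le b$, we have $b\to\infty$. By the Poisson tail bound and Thm. 4, every strip has its own $C_1b$ lines cutting all its pairs, except with probability

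$$a\left(e^{-cb\log b}+e^{-2b/\log b}\right)\to0.$$

We now realize all these lines with $2C_1b$ nodes. Put the folding nodes for $x_1$ and $x_2$ in the layers below $L$. A node of layer $L$ can then have pre-activation $y_2-g(u)$, for any continuous $g$ that is affine on each $[i/a,(i+1)/a]$. If $L=1$, then $a=1$ and this is simply an affine function of the input.

On each strip, $y_1$ is an affine function of $u$. The intervals with even $i$ are disjoint, so $g$ can be prescribed separately on each of them and interpolated on the others. One node therefore realizes an arbitrary non-vertical line in every even strip at once. A second node does the same for the odd strips. Thus $2C_1b$ nodes cut all the pairs, and Thm. 3 makes every point a vertex.

**Node count.** In any layer $j$, Thm. 3 uses $dk_j+J+d+1$ nodes. Lemma 2 uses at most $2+2k_j+J^2k_j$, and the strips use at most $2k_j+2C_1k_j$. The total is at most $C_0k_j\le n_j$. Unused nodes are set to zero. ∎

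### 7.6 Minimal width

**Theorem 5.** W.h.p. $n^*\asymp\bar n$, where $\bar n=(m^{d+2}/\log m)^{1/\gamma}$.

*Proof.* With all widths equal to $n\ge2$, we have $n^{\min(L,2)}\le E\le dLn^{\min(L,2)}$. So

$$n^\gamma\log n\le M^{d+2}\le CL^2n^\gamma\log n.$$

For $m\ge3$ we have $\log m\le\gamma\log\bar n\le(d+2)\log m$. Since $\gamma\ge L(d+2)$, it follows that

$$m^{d+2}/\gamma\le\bar n^\gamma\log\bar n\le m^{d+2}.$$

Let $B\ge n_{\min}$ be a large constant. For $n=\lceil B\bar n\rceil$ we get $M^{d+2}\ge B^\gamma m^{d+2}/\gamma\ge(A^Lm)^{d+2}$. By Thm. 2(2), $n^*\le n$ w.h.p.

Now take $n=\lfloor\bar n/B\rfloor$. If $n\ge n_{\min}$, then $M^{d+2}\le CL^2B^{-\gamma}m^{d+2}\le(A^{-L}m)^{d+2}$. By Thm. 2(1), $n^*>n$ w.h.p. If $n<n_{\min}$, then $n^*\ge1\ge\bar n/(Bn_{\min})$. ∎

### 7.7 Worst-case capacity

**Theorem 6.** Any $m\le cE$ distinct rows can be made all-vert. For $m=(d+2)(2E+1)$, a nonempty open set of matrices cannot.

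*Proof.* **Part 1.** Choose an affine function $t(x)$ with distinct positive values on the rows, and copy it through the layers. We build nodes whose sum equals $t^2$ on the rows, and carry this sum to the last layer. An affine image of the rows of $F_L$ then consists of distinct points on a parabola, so all rows are vertices.

Keep $k_l=\lfloor n_l/C_0\rfloor$. On a block of values $t_1<t_2<\dots$, with $t_0=0$, convexity gives $c_j>0$ such that

$$t^2=\sum_j\sigma\big(c_j(t-t_{j-1})\big)\quad\text{at every value of the block}.\tag{8}$$

For $L=1$, use a single block of at most $k_1$ rows.

For $L\ge2$, sort the rows by $t$ into consecutive groups $l=2,\dots,L$. Group $l$ consists of at most $k_{l-1}$ consecutive blocks of at most $k_l$ rows. Put two knots in each gap before, between and after these blocks, using at most $4k_{l-1}$ nodes in layer $l-1$.

The pre-activation of a node in layer $l$ can now be any affine function of $t$ on each block, and zero on all rows outside the group. So $k_l$ nodes realize (8) on all blocks of the group. Each layer $l$ uses at most $5k_l+2\le n_l$ nodes, and the construction handles $\sum_{l\ge2}k_{l-1}k_l\ge cE$ rows.

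**Part 2.** Let $k=2E+1$. Call $z$ a *kink* of a network if the network is affine on no neighborhood of $z$. The kinks of one network lie in finitely many hyperplanes.

The set of tuples $(W,z_1,\dots,z_k)$, where $W$ lists the hidden parameters and every $z_i$ is a kink, is semialgebraic. Its dimension is at most $2E+k(d-1)<kd$. Projection and closure do not increase semialgebraic dimension (Bochnak et al., 1998, §2.8). So its projection to $(\mathbb R^d)^k$ misses a product of disjoint open balls $B_1\times\dots\times B_k$.

For every network, some $B_i$ therefore contains no kink, and the network is affine on that ball. Put in each ball the $d+1$ vertices of a simplex and one point of its interior. Such configurations form a nonempty open set, and every network leaves a buried row. Thm. 1 gives $Loss^*\ge1/2$. ∎
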